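\documentclass{article}

\usepackage{a4wide,amsfonts,amssymb,amsmath,times,amsthm}

\newtheorem{coroll}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\false}{\textsc{False}}
\newcommand{\proba}{\mathrm{Pr}_{[m,n]}}
\newcommand{\Prob}{\textsc{Prob}}
\newcommand{\II}{\mathcal I}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathbb F_2}
\newcommand{\uu}{\mathbf u}
\newcommand{\ee}{\mathbf e}
\newcommand{\yy}{\mathbf y}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\maj}{\operatorname{maj}}

\title{Probabilities of functions beyond 2-Xor: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
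Consider a conjunction of $m$ independent clauses, each obtained by applying a relation drawn from a fixed finite list $\Gamma$ to uniformly random literals on $n$ variables. For 2-Xor clauses, de Panafieu, Gardy, Gittenberger and Kuba found an exact formula, which can be evaluated in polynomial time, for the probability that this expression computes a given Boolean function. We determine how far their result extends. If every relation of $\Gamma$ is a conjunction of unit and 2-Xor constraints, a formula of the same kind holds. For every other $\Gamma$, computing the probability exactly is \#P-hard, even for satisfiable functions and with $m$ of order $n$. This covers 2-Sat and 3-Xor. Approximation behaves differently: for $k$-Xor the probability of a satisfiable function can be approximated efficiently, whereas for majority clauses it is NP-hard to decide whether it is zero.

\bigskip
{\bf Keywords: probability of Boolean functions, 2-Xor expressions, random constraint satisfaction, counting complexity, dichotomy.}
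\end{abstract}

\section{Introduction}

A random instance of a constraint satisfaction problem defines a random Boolean function. Work on satisfiability thresholds deals with one value of the resulting distribution, the probability of $\false$. For 2-Xor clauses this value is well understood, through the results of Creignou and Daud\'e~\cite{CD99}, Daud\'e and Ravelomanana~\cite{DR11}, and Pittel and Yeum~\cite{PY10}. Quantitative logic asks instead for the whole distribution, and has mostly done so for expressions modelled by random trees (e.g.\ \cite{LS97,CFGG04}).

De Panafieu, Gardy, Gittenberger and Kuba~\cite{PGGK} brought the second question to constraint satisfaction. They expressed the probability of \emph{every} function computed by a random 2-Xor expression as a coefficient of an explicit generating function \cite[Theorems~4 and~6]{PGGK}. They also suggested that such a description may be unattainable for most of the other classical models. Since then, Dovgal, de Panafieu and Ravelomanana~\cite{DPR} have counted satisfiable 2-Sat formulas exactly. This makes 2-Sat a natural next candidate. Another one is 3-Xor, where linear algebra decides equivalence and counts solutions.

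We show that both candidates fail, along with every model that is not assembled from unit and 2-Xor constraints. We consider all models in which a relation from a fixed finite list is applied to independent uniform literals. If all the relations are conjunctions of unit and 2-Xor constraints, the formulas of~\cite{PGGK} generalize. In all other cases the probability of a given function is \#P-hard to compute. Hence it has no exact formula that can be evaluated in polynomial time, unless every problem of \#P can be solved in polynomial time.

Classifications of this kind go back to Schaefer~\cite{Sch78} for satisfiability and to Creignou and Hermann~\cite{CH96} for counting solutions. Our tractable class is the one that Creignou, Schnoor and Schnoor~\cite{CSS10} found for solutions of prescribed weight. Those problems are about the assignments of one expression, while ours is about the expressions of one function. Closer to it are the equivalence problem, classified by B\"ohler, Hemaspaandra, Reith and Vollmer~\cite{BHRV}, the counting of minimum generators of closed sets, studied by Hermann and Sertkaya~\cite{HeSe}, and above all the minimization problem of Hemaspaandra and Schnoor~\cite{HS11}. Minimization amounts to asking whether our probability is positive, and is classified in~\cite{HS11} for a large family of so-called irreducible relations. To our knowledge, the complexity of the probability itself has not been classified before. We need no irreducibility assumption.

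The main obstacle is that a reduction cannot choose its clauses. Once the function is fixed, every clause that it implies takes part in the count, including the unintended ones. We regain control by replacing variables with many copies and extrapolating to zero copies.

Section~\ref{sec:model} describes the models and states the dichotomy. In Section~\ref{sec:general} we derive the formulas for the tractable models and develop the extrapolation argument for the others. Section~\ref{sec:hard} constructs the hard functions and then turns to approximation. Some remaining questions are collected in Section~\ref{sec:discussion}.

\section{Boolean Expressions, Relations and Functions}
\label{sec:model}

\subsection{Random $\Gamma$-Expressions}

We fix an integer $k\ge1$ and a finite non-empty list $\Gamma$ of non-empty relations $R\subseteq\{0,1\}^k$.

\begin{definition}
A \emph{clause} $R(l_1,\dots,l_k)$ consists of an entry $R$ of $\Gamma$ and a sequence of $k$ literals from $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. A \emph{$\Gamma$-expression} is a sequence of clauses, and it \emph{computes} their conjunction. Repetitions are allowed in both sequences. We write $E_{m,n}(f)$ for the number of expressions with $m$ clauses that compute the function $f$, and
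\[
\proba(f)=\frac{E_{m,n}(f)}{\bigl(|\Gamma|(2n)^k\bigr)^m}.
\]
\end{definition}

The model of~\cite{PGGK} is the case where $\Gamma$ consists of the relation $x\oplus y$. Relations of smaller arity can be padded with unused coordinates, and a relation may be listed several times. So the definition includes all finite mixtures with fixed rational proportions.

\begin{definition}
The problem $\Prob(\Gamma)$ takes as input $n$ and $m$, written in unary, and a $\Gamma$-expression on $n$ variables computing a function $f$. Its output is $E_{m,n}(f)$, or equivalently $\proba(f)$.
\end{definition}

\subsection{The Different Classes of Relations}

A relation is \emph{bijunctive} if it is a conjunction of disjunctions of at most two literals, and \emph{affine} if it is the solution set of a linear system over $\FF$. It is \emph{of 2-Xor type} (or affine of width two) if it is a conjunction of conditions $x_i=c$ and $x_i\oplus x_j=c$ with $c\in\{0,1\}$. An operation on $\{0,1\}$ \emph{preserves} $R$ if applying it coordinatewise to tuples of $R$ always gives a tuple of $R$. We use two classical facts, in which $\maj$ is the ternary majority.

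\begin{fact}[see \cite{Sch78}]\label{fact:closure}
A relation is bijunctive if and only if it is preserved by $\maj$. It is affine if and only if it is preserved by $x\oplus y\oplus z$.
\end{fact}

\begin{fact}[Post \cite{Post}]\label{fact:post}
Let $\varphi$ be an operation on $\{0,1\}$ with $\varphi(x,\dots,x)=x$ that is not a projection. Then one of $\wedge$, $\vee$, $\maj$ and $x\oplus y\oplus z$ can be obtained by composition from $\varphi$ and the projections.
\end{fact}

A bijunctive relation is the conjunction of its projections on at most two coordinates, and projections of affine relations are affine. Hence a relation is of 2-Xor type exactly when it is both bijunctive and affine.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[i)] If every relation of $\Gamma$ is of 2-Xor type, then $\Prob(\Gamma)$ can be solved in polynomial time.
\item[ii)] Otherwise $\Prob(\Gamma)$ is \#P-hard under polynomial-time Turing reductions. For every fixed rational $\alpha>0$, it remains so on the instances where
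\[
\frac{\alpha}{1+(k+1)\alpha}\le\frac mn\le\alpha,
\]
the function $f$ is satisfiable, and a satisfying assignment and the list of all clauses implied by $f$ are supplied with the input.
\end{itemize}
\end{theorem}

Thus the hardness is present at arbitrarily small clause densities, and it does not come from the difficulty of deciding satisfiability or implication.

\begin{coroll}
Computing $\proba(f)$ is \#P-hard for $k$-Sat with $k\ge2$, and for $k$-Xor, Not-All-Equal and 1-in-$k$ clauses with $k\ge3$. The same holds when any fixed positive rational proportion of such clauses is mixed into the 2-Xor model.
\end{coroll}

\subsection{Clauses with Constants}

An \emph{extended clause} is defined like a clause, except that a position may also carry one of the constants $0$ and $1$. We write $\II(f)$ for the set of extended clauses implied by $f$. We call $f$ \emph{definable} if it is a conjunction of extended clauses on its own variables, that is, if it is the conjunction of $\II(f)$.

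\begin{lemma}\label{lem:equality}
Assume that some relation of $\Gamma$ is not of 2-Xor type. Then there is an extended clause $S(x,y)$ in which $x$ occupies exactly one position, which is true when $x=y$ and false when $(x,y)=(1,0)$. Consequently the equality of two literals, or of a literal and a constant, is definable.
\end{lemma}

\begin{proof}
Such a relation $R$ is not a subcube. So there are a coordinate $i$, not constant on $R$, and a tuple $a\in R$ that leaves $R$ when $a_i$ is flipped. Choose $b\in R$ with $b_i\ne a_i$. Put $a_i\oplus x$ in position $i$. In a position $j\ne i$, put the constant $a_j$ if $a_j=b_j$, and $a_j\oplus y$ otherwise. At $(x,y)=(0,0)$, $(1,1)$ and $(1,0)$, the clause reads respectively $a$, $b$ and the flipped tuple. Finally, $S(x,y)\wedge S(y,x)$ defines $x=y$.
\end{proof}

\begin{lemma}\label{lem:small}
\begin{itemize}
\item[i)] If $R\in\Gamma$ is bijunctive and not affine, then some extended clause on two variables is equivalent to $x\vee y$.
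\item[ii)] If $R\in\Gamma$ is affine and not bijunctive, then some extended clause on three variables is equivalent to $x\oplus y\oplus z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a,b,c\in R$. In each coordinate, either these tuples agree or one of them differs from the other two. So there is an extended clause $Q(x,y,z)$ that reads $a$, $b$, $c$ at the assignments $100$, $010$, $001$. It reads $\maj(a,b,c)$ at $000$ and $a\oplus b\oplus c$ at $111$.

For i), choose $a\oplus b\oplus c\notin R$. Then $Q$ is bijunctive, true at $000$ and at the unit vectors, and false at $111$. After renaming the variables it therefore implies $\bar x\vee\bar y$, and $Q(\bar x,\bar y,0)$ is equivalent to $x\vee y$.

For ii), choose $\maj(a,b,c)\notin R$. The solutions of $Q$ form a proper affine subspace of $\FF^3$ containing the unit vectors. This is the plane $x\oplus y\oplus z=1$.
\end{proof}

\section{Probabilities and Implied Clauses}
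\label{sec:general}

\subsection{Relations of 2-Xor Type}

Assume that all relations of $\Gamma$ are of 2-Xor type. Then so is every satisfiable function computed by an expression. A satisfiable function of 2-Xor type has some number $w$ of forced variables. Its other variables are divided into blocks of sizes $b_1,\dots,b_q$, possibly singletons, within which any variable determines the others. Set $p_a=w^a+b_1^a+\dots+b_q^a$ for $1\le a\le k$.

The literals fall into classes of literals that are equivalent under the function, of sizes $w,w,b_1,b_1,\dots,b_q,b_q$. If $R$ has $u$ forced coordinates and blocks of sizes $a_1,\dots,a_s$, the function therefore implies exactly $w^u\prod_i(2p_{a_i})$ clauses built on $R$. Let $P_\Gamma(w,p_1,\dots,p_k)$ be the sum of these monomials over $\Gamma$. Define a linear map $\LL_m$ and a formal series $M$ by
\[
\LL_m\bigl(z_0^wz_1^{p_1}\cdots z_k^{p_k}\bigr)=P_\Gamma(w,p_1,\dots,p_k)^m,
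\qquad
M(v)=\sum_{b\ge0}z_1^{b}z_2^{b^2}\cdots z_k^{b^k}\frac{v^b}{b!}.
\]

\begin{proposition}\label{prop:easy}
If $f$ is satisfiable and of 2-Xor type, with $w$ forced variables and blocks of sizes $b_1,\dots,b_q$, then
\[
E_{m,n}(f)=\LL_m\Bigl(\Bigl(w!\,[v^w]\frac{M(z_0v)}{M(v)}\Bigr)\prod_{j=1}^q\bigl(b_j!\,[v^{b_j}]\log M(v)\bigr)\Bigr).
\]
The number of satisfiable expressions with $m$ clauses on $n$ variables is
\[
\LL_m\Bigl(n!\,[v^n]\frac{M(2z_0v)}{\sqrt{M(2v)}}\Bigr).
\]
\end{proposition}

\begin{proof}
Gather the forced variables and an additional point $x_0$ into one more block. The functions $h$ of 2-Xor type implied by $f$ then correspond to the refinements of a partition of $\{x_0,\dots,x_n\}$. If $g(h)$ is the number of clauses implied by $h$, then $g(h)^m$ is the sum of $E_{m,n}$ over the refinements of $h$. M\"obius inversion on the partition lattice~\cite{Rota} gives
\[
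E_{m,n}(f)=\sum_h\mu(h,f)\,g(h)^m,
\]
where $\mu(h,f)$ has a factor $(-1)^{i-1}(i-1)!$ for each block of $f$ that $h$ cuts into $i$ pieces.

Mark the parameters $w,p_1,\dots,p_k$ of $h$ by $z_0,z_1,\dots,z_k$. The weighted refinements of an ordinary block have exponential generating function $\sum_{i\ge1}(-1)^{i-1}(M(v)-1)^i/i=\log M(v)$. In the block of $x_0$, the piece containing $x_0$ gives $M(z_0v)$, and the other pieces give $\sum_{i\ge0}(-1)^i(M(v)-1)^i=1/M(v)$. This proves the first formula.

Now sum it over $f$. There are $2^w$ choices of values for the forced variables and $2^{b-1}$ choices of signs in a block of size $b$. We obtain the series $\frac{M(2z_0v)}{M(2v)}\exp\bigl(\frac12\log M(2v)\bigr)$, as claimed.
\end{proof}

These formulas involve series truncated at order $n$. After multiplication by the factorials, their coefficients are polynomials in $k+1$ variables, of degree at most $n^k$ in each, with integer coefficients of $O(n\log n)$ bits. The blocks of $f$ are found by linear algebra, and $E_{m,n}(\false)$ by subtraction. This proves part~i) of Theorem~\ref{th:main}.

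\begin{remark}
For 2-Xor clauses we have $P_\Gamma=2p_2$, and $\LL_m$ amounts to setting $z_0=z_1=1$, $z_2=e^{2z}$ and applying $m![z^m]$. Proposition~\ref{prop:easy} then gives back the exact formulas of~\cite{PGGK}.
\end{remark}

\subsection{Selecting Clauses by Colours}
\label{sec:selection}

From here to the end of Section~\ref{sec:end}, we assume that some relation of $\Gamma$ is not of 2-Xor type.

\begin{definition}
Let $f$ be a satisfiable definable function on a set $V$ of variables. A \emph{colouring} gives each variable one of the colours $1,2,3$, or leaves it \emph{white}. Literals inherit the colour of their variable, and constants have colour $0$. The \emph{type} of an extended clause is $\tau=(\tau_0,\dots,\tau_3)$, where $\tau_c$ is its number of positions of colour $c$. We set $|\tau|=\sum_c\tau_c$, so that $k-|\tau|$ positions are white.

Delete the members of $\II(f)$ independently, those of type $\tau$ with probability $y_\tau$, where
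\begin{equation}\label{eq:rule}
y_\tau=0\quad\text{whenever }|\tau|=k.
\end{equation}
We denote by $\rho_f(\yy)$ the probability that the conjunction of the surviving clauses is still $f$.
\end{definition}

The next proposition lets us keep, discard or thin out each type of clause as we please, provided that we keep all clauses without a white position. It uses polynomial interpolation, as counting reductions have done since Valiant~\cite{Val79}.

\begin{proposition}\label{prop:selection}
Given $\II(f)$ and a colouring, the polynomial $\rho_f(\yy)$ can be computed in polynomial time with an oracle for $\Prob(\Gamma)$.
\end{proposition}

\begin{proof}
For a set $X$ of assignments, let $\ell_\tau(X)$ be the number of members of $\II(f)$ of type $\tau$ that are falsified by at least one assignment of $X$. By inclusion--exclusion,
\[
\rho_f(\yy)=\sum_{X\subseteq f^{-1}(0)}(-1)^{|X|}\prod_\tau y_\tau^{\ell_\tau(X)}.
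\]
Each $\ell_\tau(X)$ is smaller than the odd integer $B=|\Gamma|(2|V|+2)^k+1$. Fix a vector $\bell=(\ell_\tau)$ with $0\le\ell_\tau<B$, and with $\ell_\tau=0$ when $|\tau|=k$. There are polynomially many such vectors. By~\eqref{eq:rule}, it suffices to compute for each of them the sum $\chi(\bell)$ of $(-1)^{|X|}$ over the sets $X\subseteq f^{-1}(0)$ with $(\ell_\tau(X))=\bell$. Put
\[
w_c=B^{(k+1)^c}\quad(0\le c\le3),\qquad
w^\tau=\prod_cw_c^{\tau_c},\qquad
\lambda(t)=\sum_\tau\ell_\tau w^\tau t^{|\tau|},
\]
\[
C=\lambda(1),\qquad d=2^{k-1}C,\qquad A=|\Gamma|(2|V|+2d+2)^k(w_3+d)^k.
\]
The numbers $w_c$, $C$, $d$ and $A$ are polynomially bounded in $|V|$, and the $w^\tau$ are distinct powers of $B$. In what follows, $t$ is an odd integer larger than $\max(2d,A+C)$. Note that $\lambda(t)\le Ct^{k-1}<(t/2)^k$.

\paragraph{Copying the variables.}
Introduce a variable $x_0$ of colour $0$, which stands for the constant~$1$. Replace every variable $v$ of colour $c(v)\in\{0,1,2,3\}$ by $w_{c(v)}t$ copies, an odd number. White variables are left as they are. An assignment is \emph{normal} if most copies of $x_0$ have value $1$. We call $\Gamma$ \emph{symmetric} if all its relations are preserved by negation.

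Consider the normal assignments in which the copies of each variable agree and the resulting assignment of $V$ satisfies $f$. Let $f_t$ be the function with these solutions, together with their complements if $\Gamma$ is symmetric. In both cases, a clause is implied by $f_t$ exactly when it becomes a member of $\II(f)$ on merging the copies and setting $x_0=1$.

The function $f_t$ is computed by a $\Gamma$-expression. Choose one copy of each variable, and let the chosen copy of $x_0$ and its negation play the part of the constants. Write $\II(f)$ on the chosen copies, and tie the other copies to them by Lemma~\ref{lem:equality}. If $\Gamma$ is symmetric, this is enough. If not, there is a tuple $a\in R\in\Gamma$ whose complement is not in $R$. We then add the clause on $x_0$ alone that reads $a$ when $x_0=1$, which forces $x_0=1$.

Let $g$ be the number of clauses implied by $f_t$. The clauses on the copies of $x_0$ already show that $g\ge t^k>\lambda(t)$. Let $\mathcal A$ be the set of non-solutions of $f_t$, restricted to the normal ones if $\Gamma$ is symmetric. An expression computes $f_t$ if and only if all its clauses are implied by $f_t$ and no member of $\mathcal A$ satisfies it. For $X\subseteq\mathcal A$, let $\ell(X)$ be the number of implied clauses falsified by some member of $X$. Then
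\begin{equation}\label{eq:vandermonde}
E_{m,n}(f_t)=\sum_{\ell=0}^{g}\chi_t(\ell)\,(g-\ell)^m,
\qquad
\chi_t(\ell)=\sum_{\substack{X\subseteq\mathcal A\\ \ell(X)=\ell}}(-1)^{|X|},
\end{equation}
where $n$ is the number of variables of $f_t$. Any $g$ consecutive positive values of $m$ give an invertible Vandermonde system for $\chi_t(0),\dots,\chi_t(g-1)$. Thus the oracle yields $\chi_t(\lambda(t))$.

\paragraph{Few copies deviate.}
Let $X\subseteq\mathcal A$ satisfy $\ell(X)=\lambda(t)$. Then all members of $X$ are normal. If $\Gamma$ is symmetric, this holds by definition. Otherwise, an assignment that is not normal falsifies at least $(t/2)^k>\lambda(t)$ versions of the clause that forces $x_0=1$.

Call a copy \emph{deviant} if, in some member of $X$, it differs from the majority of the copies of its variable $v$. Take a deviant copy and such a member. In the clause $S(x,y)$ of Lemma~\ref{lem:equality}, use the deviant copy for $x$. Use arbitrary majority copies of $v$ in the positions of $y$, and arbitrary majority copies of $x_0$ for the constants. Negate both $x$ and $y$ if necessary, so that $(x,y)=(1,0)$. This gives at least $(t/2)^{k-1}$ implied clauses that are falsified. Different deviant copies give different clauses, as one sees from the position of $x$. The number of deviant copies is therefore at most $\lambda(t)/(t/2)^{k-1}\le d$.

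\paragraph{Extrapolating to $t=0$.}
Fix a set $D$ of at most $d$ copies, of which $d_v$ are copies of $v$. Let $f_D$ be the function on $V\cup D$ stating that $f$ holds and that each copy in $D$ equals its variable, with $x_0$ read as $1$. Consider the sets $X$ of normal non-solutions of $f_t$ whose set of deviant copies is exactly $D$. Record in $v$ the common value of its copies outside $D$. Since $t>2d$, this is a bijection onto the sets $X'\subseteq f_D^{-1}(0)$ in which every copy in $D$ differs from its variable at least once. The latter description does not involve $t$.

Under this bijection $\ell(X)=L_{X'}(t)$, where
\[
L_{X'}(t)=\sum\prod\bigl(w_{c(v)}t-d_v\bigr).
\]
The sum is over the members of $\II(f_D)$ falsified by some assignment of $X'$. The product is over the positions that carry a non-white variable $v\in V$, or a constant, in which case $v=x_0$.

The polynomial $L_{X'}-\lambda$ has integer coefficients of absolute value at most $A+C$. Unless it is zero, it has no integer root larger than $A+C$. Hence $L_{X'}(t)=\lambda(t)$ if and only if $L_{X'}=\lambda$ as polynomials. Summing over $D$, we get
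\begin{equation}\label{eq:polynomial}
\chi_t(\lambda(t))=\sum_{\substack{\mathbf d=(d_v)\\ \sum_vd_v\le d}}\gamma_{\mathbf d}\prod_v\binom{w_{c(v)}t}{d_v},
\end{equation}
where $\gamma_{\mathbf d}$ is the sum of $(-1)^{|X'|}$ over the sets $X'$ above with $L_{X'}=\lambda$. By symmetry of the copies, it depends on $D$ only through $\mathbf d$. It does not depend on $t$.

The right-hand side of~\eqref{eq:polynomial} is a polynomial in $t$ of degree at most $d$. We interpolate it from $d+1$ admissible values of $t$, and its value at $0$ is $\gamma_{\mathbf 0}$. For $D=\emptyset$ we have $L_{X'}(t)=\sum_\tau\ell_\tau(X')w^\tau t^{|\tau|}$. By uniqueness of expansions in base $B$, this equals $\lambda$ exactly when $(\ell_\tau(X'))=\bell$. So $\gamma_{\mathbf 0}=\chi(\bell)$.
\end{proof}

\section{Explicit Hard Functions}
\label{sec:hard}

Either all relations of $\Gamma$ are bijunctive and one of them is not affine, or some relation is not bijunctive. In each case we construct functions $f$ for which $\rho_f$ solves one of the following problems.

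\begin{fact}[Valiant \cite{Val79}]\label{fact:independent}
Counting the independent sets of a graph, or equivalently the solutions of a monotone 2-Sat formula, is \#P-hard.
\end{fact}

\begin{fact}[Jaeger, Vertigan and Welsh \cite{JVW}]\label{fact:reliability}
Fix a rational $\theta$ with $0<\theta<1$. Given a connected loopless multigraph, it is \#P-hard to compute the probability that it stays connected when each edge is kept independently with probability $\theta$.
\end{fact}

Up to an explicit factor, the latter probability is the value of the Tutte polynomial at $(1,1/(1-\theta))$, which is not one of the exceptional points of~\cite{JVW}.

\subsection{Bijunctive Relations}

\begin{proposition}\label{prop:bijunctive}
If all relations of $\Gamma$ are bijunctive and one is not affine, then $\Prob(\Gamma)$ is \#P-hard.
\end{proposition}

\begin{proof}
Let $G$ be a simple graph with $N$ vertices, regarded as variables of colour $1$. With one additional white variable $x$, set
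\[
h=\bigwedge_{uv\in E(G)}(\bar u\vee\bar v),\qquad f=x\wedge h.
\]
The solutions of $h$ are the independent sets of $G$. Both functions are definable by Lemmas~\ref{lem:equality} and~\ref{lem:small}, and the members of $\II(f)$ without a white position define $h$. It is easy to check whether a partial assignment extends to a solution, so $\II(f)$ can be listed in polynomial time.

Among the extended clauses on two variables $x,u$ that are equivalent to $x\vee u$, choose one in which the number $s$ of positions of $u$ is smallest. Let $\tau^*$ be its type. We delete the clauses of type $\tau^*$ with probability $y$, and all other clauses with a white position with probability $1$.

Let $Q\in\II(f)$ have type $\tau^*$. On the solutions of $h$, it is true when $x=1$. If $Q|_{x=0}$ is constant on these solutions, then under $h$ the clause $Q$ is either always true or equivalent to $x$. Suppose it is not constant. The independent sets are connected under the addition or removal of one vertex. So two of them differ in a single vertex $u$ and give different values to $Q|_{x=0}$. Substituting their common values for all other vertices turns $Q$ into an extended clause equivalent to $x\vee u$ or to $x\vee\bar u$. By minimality of $s$, the vertex $u$ occupies all $s$ positions of colour $1$. Nothing was substituted, then, and $Q$ itself is equivalent to $x\vee u$ or to $x\vee\bar u$.

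For each of the $2N$ literals $l$ on the vertices, the number of such clauses equivalent to $x\vee l$ is the same integer $e\ge1$. Let $W$ be the set of literals $l$ for which one of them survives. Let $e'$ be the number of clauses of type $\tau^*$ in $\II(f)$ that are equivalent to $x$ under $h$.

The surviving clauses fail to define $f$ exactly when they allow $x=0$. This means that those $e'$ clauses are all deleted and that $W$ is consistent with $h$. Consistency means that the positive literals of $W$ form an independent set $I$ and that $\bar u\notin W$ for $u\in I$. For a given $I$, a vertex of $I$ contributes the probability $(1-y^e)y^e$, and any other vertex contributes $y^e$. Hence
\[
1-\rho_f=y^{e'+eN}\sum_{I\text{ independent}}(1-y^e)^{|I|}.
\]
The lowest non-zero coefficient of this polynomial is the number of independent sets of $G$. We conclude by Proposition~\ref{prop:selection} and Fact~\ref{fact:independent}.
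\end{proof}

\begin{remark}
In the 2-Sat model of~\cite{DPR}, a formula is a set of clauses, each on two distinct variables. There the same function gives hardness directly. A formula with $|E(G)|+N$ clauses computes $x\wedge h$ exactly when it consists of all the clauses of $h$ and of $N$ clauses $x\vee l$ whose literals $l$ do not form a solution of $h$. The number of these formulas is $\binom{2N}{N}$ minus the number of independent sets.
\end{remark}

\subsection{Non-Bijunctive Relations}

Assume now that some relation of $\Gamma$ is not bijunctive, so that $k\ge3$. We will represent each edge of a multigraph by the parity of $k+1$ variables, which is more than one clause can read. The idea of hiding a bit in this way from a bounded number of probes comes from private circuits~\cite{ISW}.

\paragraph{Gates.}
Let $\BB$ be the set of the eight affine functions $\{0,1\}^2\to\{0,1\}$ if all relations of $\Gamma$ are affine, and the set of all sixteen functions otherwise. A \emph{gate} on two variables $p,q$ is a family of new variables $(x_\beta)_{\beta\in\BB}$. It is \emph{correct} if $x_\beta=\beta(p,q)$ for all $\beta$. Its \emph{output} is the variable that then equals $p\oplus q$. The next lemma rests on the standard correspondence between relations and operations~\cite{Geiger}.

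\begin{lemma}\label{lem:gate}
The correctness of a gate is definable.
\end{lemma}

\begin{proof}
Consider the four assignments $\beta\mapsto\beta(a,b)$ of the variables $x_\beta$, with $(a,b)\in\{0,1\}^2$. Let $\varphi:\BB\to\{0,1\}$ satisfy every extended clause that is true at all four. We show that $\varphi$ is one of them. This is enough, since Lemma~\ref{lem:equality} lets us equate $p$ and $q$ with the variables of the two projections.

By Lemma~\ref{lem:equality}, $\varphi$ commutes with negation and sends each constant function to its value. If all relations are affine, Lemma~\ref{lem:small}~ii) shows that the value of $\varphi$ at the sum of the two projections is the sum of its values at them. The claim follows in this case.

Otherwise, identify $\BB$ with $\{0,1\}^4$, so that $\varphi$ is an operation of arity four. Take four tuples of a relation $R\in\Gamma$ as the rows of a matrix with columns $\beta_1,\dots,\beta_k$. The clause $R(x_{\beta_1},\dots,x_{\beta_k})$ is true at our four assignments, hence at $\varphi$. So $\varphi$ preserves all relations of $\Gamma$. Every operation composed from $\varphi$ and the projections also preserves them, and commutes with negation. The first property excludes $\maj$ and $x\oplus y\oplus z$, by Fact~\ref{fact:closure}. The second excludes $\wedge$ and $\vee$. By Fact~\ref{fact:post}, $\varphi$ is a projection, that is, one of the four assignments.
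\end{proof}

\paragraph{Rows and tests.}
Set $K=k+1$. For $1\le j\le K-1$, a \emph{row of depth $j$} consists of variables $u_1,\dots,u_K$ and of gates $\Lambda_2,\dots,\Lambda_j$. Here $p_1=u_1$, and $\Lambda_a$ is a gate on $p_{a-1},u_a$ with output $p_a$. When the gates are correct, every variable of the row is a function of the \emph{state} $(u_1,\dots,u_K)\in\FF^K$. A state is even or odd according to the parity of its sum. Since $\BB$ is closed under negation of the arguments, we have the following property.
\begin{itemize}
\item[(T)] For a fixed $\ee\in\FF^K$, the value of any variable at the state $\uu+\ee$ is, as a function of $\uu$, a literal of the same row.
\end{itemize}

A \emph{test} is an extended clause on a row that is true at all even states and false at some odd state. There is no test at depth $1$, because a clause misses one of the $K$ variables. There is one at depth $K-1$, namely $S(p_{K-1},u_K)$. Let $j$ be the smallest depth at which a test exists, so that $2\le j\le K-1$.

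Let $\nu$ be the smallest number of positions that carry a literal in a test of depth $j$. The tests attaining $\nu$ are called \emph{short}. Every test of depth $j$ involves a variable of $\Lambda_j$, by the choice of $j$. It also involves $u_K$, since no other variable depends on the last coordinate of the state. By~(T), translating a short test by an even vector gives a short test. These translations are transitive on odd states, so \emph{every odd state falsifies some short test}. All these objects depend only on $\Gamma$.

\begin{proposition}\label{prop:nonbijunctive}
If some relation of $\Gamma$ is not bijunctive, then $\Prob(\Gamma)$ is \#P-hard.
\end{proposition}

\begin{proof}
Let $G$ be a connected loopless multigraph with edges $1,\dots,N$, and fix a basis of cycles. The vectors of $\FF^N$ orthogonal to these cycles form the space $\KK$ of edge cuts of $G$.

\paragraph{The function.}
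For each edge $i$, take a row of depth $j$ with state $(u_{i,1},\dots,u_{i,K})$. For each basis cycle $Z$ and each $a\le K$, add a chain of gates computing $\sigma_{Z,a}=\bigoplus_{i\in Z}u_{i,a}$. Add one more chain for each $Z$, computing $\sigma_Z=\bigoplus_a\sigma_{Z,a}$ from the $\sigma_{Z,a}$.

We identify the assignments in which all gates are correct with the matrices $\uu=(u_{i,a})$. Let $s(\uu)\in\FF^N$ be the vector of the parities of the rows, so that $\sigma_Z=\bigoplus_{i\in Z}s_i(\uu)$. Define two functions by their solutions:
\[
f^{-1}(1)=\{\uu: s(\uu)=0\},\qquad h^{-1}(1)=\{\uu: s(\uu)\in\KK\}.
\]
The function $f$ is satisfiable, and it is defined by the correctness of the gates together with the short tests of all rows. Its solutions form a vector space of matrices, and each variable is a function of at most two linear forms on that space. So $\II(f)$ can be listed in polynomial time by Gaussian elimination.

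In every row the variables of $\Lambda_j$ are white, $u_{i,K}$ has colour $2$, and the other variables have colour $1$. The variables of the added chains have colour $3$. We divide $\II(f)$ into three classes according to type.
\begin{itemize}
\item A clause is \emph{permanent} if it has no white position, or if $\tau_2=\tau_3=0$. It is never deleted.
\item A clause is \emph{optional} if it has a white position, $\tau_2\ge1$, $\tau_3=0$ and $\tau_0=k-\nu$. It is deleted with probability $1/2$.
\item All other clauses are deleted.
\end{itemize}
This choice respects~\eqref{eq:rule}.

\paragraph{The permanent clauses define $h$.}
The inputs of a white gate have colour $1$, because $j<K$. The other gates involve no white variable. So the permanent clauses include those that define the correctness of every gate, and those that define $\sigma_Z=0$. Together they imply $h$.

Conversely, let $Q$ be permanent, and let $\uu$ be a matrix with $\omega=s(\uu)\in\KK$. Let $\uu(0)$ be obtained by adding $\omega$ to the last column of $\uu$. For $\ee\in\FF^K$, let $\uu(\ee)$ be obtained from $\uu(0)$ by adding $e_a\omega$ to column $a$, for every $a$. Then $\uu=\uu(0,\dots,0,1)$. For even $\ee$, the matrix $\uu(\ee)$ satisfies $f$, hence $Q$.

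If $\tau_2=\tau_3=0$, then $Q$ does not depend on the last column, so it is true at $\uu$. Suppose instead that $Q$ has no white position, and regard its variables as functions of $\ee$.
\begin{itemize}
\item A row with $\omega_i=0$ is constant.
\item The state of a row with $\omega_i=1$ is a fixed translate of $\ee$. Property~(T) applies to its non-white variables, which form a row of depth $j-1$.
\item A variable of the chain computing $\sigma_{Z,a}$ depends only on $e_a$.
\item Each $\sigma_{Z,a}$ is constant, because $\omega$ is orthogonal to $Z$. So the chain computing $\sigma_Z$ is constant.
\end{itemize}
Thus each variable of $Q$ coincides with a constant or with a literal of one row of depth $j-1$ in the state $\ee$. After this substitution, $Q$ is an extended clause on that row and is true at all even states. As there is no test of depth $j-1$, it is true at $(0,\dots,0,1)$ too. Hence $Q$ is true at $\uu$.

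\paragraph{The optional clauses act on single rows.}
Every short test of a row is optional. Conversely, let $Q$ be an optional clause that is false at some matrix. Among such matrices, choose one with the fewest odd rows. It has an odd row $i$, since $Q\in\II(f)$.

All variables of $Q$ belong to rows, because $\tau_3=0$. Replace those outside row $i$ by their values at this matrix. The resulting clause is false at an odd state of row $i$. It is true at all even states, by the choice of the matrix. So it is a test, and row $i$ occupies at least $\nu$ positions of $Q$. But only $\nu$ positions of $Q$ carry a literal. Therefore $Q$ is a short test of row $i$.

\paragraph{Computing $\rho_f$.}
Say that the edge $i$ is \emph{kept} if every odd state of its row falsifies a surviving short test. These events are independent and have the same rational probability $\theta$, which depends only on $\Gamma$. The edge is kept if all its short tests survive, and it is not kept if none does. So $0<\theta<1$.

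By the last two paragraphs, the solutions of the surviving clauses are the matrices with $s(\uu)\in\KK$ whose rows pass their surviving short tests. Even rows always pass, and the rows can be chosen independently once $s(\uu)$ is given. Hence there is a solution with $s(\uu)\ne0$ if and only if some non-empty cut of $G$ contains no kept edge. It follows that $\rho_f$ is the probability that the kept edges form a connected spanning subgraph of $G$. We conclude by Proposition~\ref{prop:selection} and Fact~\ref{fact:reliability}.
\end{proof}

\subsection{Number of Clauses Proportional to $n$}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{th:main}~ii)]
Propositions~\ref{prop:bijunctive} and~\ref{prop:nonbijunctive} give the hardness. It remains to restrict the instances. The oracle is called only in~\eqref{eq:vandermonde}, on the satisfiable functions $f_t$. Any $g$ consecutive positive values of $m$ will do there, so we may assume that $m\ge\alpha n$.

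For $r\ge0$, regard $f_t$ as a function of $n+r$ variables that ignores the last $r$. An expression with $m$ clauses mentions at most $km$ of these. Therefore
\[
E_{m,n+r}(f_t)=\sum_{i=0}^{km}\binom ri E^{(i)},
\]
where $E^{(i)}$ counts the expressions computing $f_t$ whose set of additional variables is a prescribed set of size $i$. This is a polynomial in $r$ of degree at most $km$. Its value at $r=0$ is obtained by interpolation from the instances with
\[
n+r=\lceil m/\alpha\rceil,\ \dots,\ \lceil m/\alpha\rceil+km.
\]
They satisfy $m/\alpha\le n+r\le m(1/\alpha+k+1)$, which is the required range.

In both constructions we know $\II(f)$ and a solution of $f$, hence a solution of $f_t$. To decide whether a clause on the $n+r$ variables is implied, merge the copies and set $x_0=1$. Then check that every substitution of constants for its additional variables gives a member of $\II(f)$. So the supplementary data can be produced in polynomial time.
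\end{proof}

\subsection{Approximate Probabilities}

Theorem~\ref{th:main} is about exact values. Two known results show that the hard models differ with regard to approximation.

\begin{proposition}\label{prop:approx}
\begin{itemize}
\item[i)] For $k$-Xor clauses and satisfiable $f$, there is a fully polynomial randomized approximation scheme for $\proba(f)$.
\item[ii)] For clauses $\maj(l_1,l_2,l_3)$ and satisfiable $f$, it is NP-hard to decide whether $\proba(f)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
For i), associate with each clause implied by $f$ the linear part of its equation. This defines a binary matroid, and a set of implied clauses computes $f$ exactly when it is spanning. So $E_{m,n}(f)=\sum_i s_i\,t_{m,i}$, where $s_i$ counts the spanning sets of size $i$, and $t_{m,i}$ counts the surjections from an $m$-set onto an $i$-set. When $s_i>0$, these spanning sets are the bases of a matroid, the dual of a truncation of the dual. Anari, Liu, Oveis Gharan and Vinzant~\cite{ALOV} give a fully polynomial randomized approximation scheme for the number of bases of any matroid given by an independence oracle. We apply it to each term.

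For ii), Holyer~\cite{Holyer} proved that it is NP-complete to decide whether the edges of a graph $G$ can be partitioned into triangles. We may assume that every edge lies in a triangle and that $m=|E(G)|/3$ is an integer. Let $f=\bigwedge_{uv\in E(G)}(u\vee v)$. A majority clause with a repeated variable is equivalent to a literal, and is not implied by $f$. Any other one is the conjunction of the three disjunctions $l_i\vee l_j$. Thus the implied clauses are the $\maj(u,v,w)$ for the triangles $uvw$ of $G$. A family of them computes $f$ exactly when it covers all the edges, and a cover by $m$ triangles is a partition.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For fixed relations applied to independent uniform literals, we have found the limit of the exact approach of~\cite{PGGK}. It extends to conjunctions of unit and 2-Xor constraints, and any other relation makes the probabilities of functions \#P-hard. This is a worst-case statement. It leaves room for formulas on particular families of functions, and the enumeration in~\cite{DPR} is an example.

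The random negations matter. For clauses $x_i\vee x_j$ on unnegated variables, an expression computes $f$ exactly when it uses only implied clauses and contains every prime implicate of $f$. Such expressions are easy to count, so the classification for models without negations will be different. We do not know what it is.

Proposition~\ref{prop:approx} also leaves open the classification for approximation, which is the one relevant to asymptotic formulas. The first case to settle is 2-Sat. There the hardness that we found lies in the probability that one variable fails to be forced, and our reduction does not exclude a good approximation of $\proba(f)$ itself.

\end{document}
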